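\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}

\title{Time scaling, averaging and Tikhonov regularization:\\ sharp lower bounds for the gradients in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By time scaling and averaging the Tikhonov regularized steepest descent, Attouch, Chbani and Riahi obtained an inertial system for convex minimization whose values converge at the rate $\cO(1/t^2)$ and whose gradients converge at the rate $\cO(1/t)$. Before averaging, the gradients are $\cO(1/t^2)$. We show that this loss is unavoidable. The rate $\cO(1/t)$ improves to $o(1/t)$. On the other hand, for every time scale whose second derivative is bounded below, every nonincreasing vanishing Tikhonov coefficient, and every positive $\omega(t)\to0$, there is a convex function on $\R^2$ with Lipschitz gradient and a minimizer for which the rate $\cO(\omega(t)/t)$ fails. For the original system and nonincreasing $\omega$, the lower bound $\omega(t)/t$ can hold along all trajectories at all large times if and only if $\int^\infty\omega(t)^2dt/t<+\infty$. For this system, exponents arbitrarily close to $1$ already occur for convex polynomials in two variables. On the same polynomials, replacing the implicit Hessian damping by its explicit Taylor form gives the rate $\cO(1/t^2)$.
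\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space and $f:\cH\to\R$ a convex differentiable function. To minimize $f$, Attouch, Chbani and Riahi \cite{ACR} start from the regularized steepest descent
\begin{equation}\label{flow}
z'(s)+\nabla f(z(s))+\e(s)z(s)=0 .
\end{equation}
Following Attouch, Bo\c t and Nguyen \cite{ABN}, they change the clock and then take an average:
\begin{equation}\label{vx}
v(t)=z(\tau(t)),\qquad x(t)+\dot\tau(t)\dot x(t)=v(t).
\end{equation}
The curves $x$ obtained in this way are exactly the solutions of
\begin{equation}\label{TSA}
\ddot x+\frac{1+\ddot\tau}{\dot\tau}\,\dot x+\nabla f(x+\dot\tau\dot x)+\e(\tau)\,(x+\dot\tau\dot x)=0 .
\end{equation}
We ask how fast $\nabla f(x(t))$ can be made to vanish by choosing $\tau$ and $\e$. Our standing hypothesis is that of \cite{ACR}, with $t_0>0$ and $s_0=\tau(t_0)$:
\[
(\mathcal A)\ \begin{cases}
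f\text{ is convex and }\mathcal C^1,\text{ and }\nabla f\text{ is Lipschitz on bounded sets};\\
\argmin f\neq\emptyset,\text{ and }x^*\text{ is its element of minimum norm};\\
\e:[s_0,+\infty[\,\to[0,+\infty[\text{ is }\mathcal C^1,\text{ nonincreasing, and tends to }0;\\
\tau:[t_0,+\infty[\,\to\R\text{ is }\mathcal C^2,\ \dot\tau>0,\text{ and }\tau(t)\to+\infty .
\end{cases}
\]
The model parameters are
\[
(\mathcal M)\qquad \tau(t)=\frac{t^2}{2(\alpha-1)},\quad \e(s)=\frac{\delta}{s^r},\quad 0<r\le1,\quad\alpha>1+2r,\quad\delta>0\ \ (\delta>1\text{ if }r=1).
\]
For $r=1$ they give the main system of \cite{ACR},
\begin{equation}\label{main}
\ddot x+\frac{\alpha+2\delta}{t}\dot x+\nabla f\Big(x+\frac{t}{\alpha-1}\dot x\Big)+\frac{2\delta(\alpha-1)}{t^2}x=0,\qquad\alpha>3,\ \delta>1 .
\end{equation}
Under $(\mathcal M)$, with $\delta=1$ when $r<1$, it is proved in \cite[Section 3]{ACR} that $x(t)\to x^*$ strongly and
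\[
f(x(t))-\min f=\cO(t^{-2r}),\qquad\|\nabla f(x(t))\|=\cO(t^{-r}).
\]
The second estimate is obtained as the square root of the first, and it looks far from optimal. Indeed $\|\nabla f(v(t))\|=\cO(t^{-2r})$. When $f$ is quadratic, $\nabla f$ commutes with averaging, so the same rate holds at $x(t)$.

\subsection{Presentation of the results}

\subsubsection{Case of a general time scale}

Our main result is Theorem \ref{thm:general}. Suppose that $\ddot\tau$ is bounded below. This includes every system \eqref{TSA} whose viscous coefficient $(1+\ddot\tau)/\dot\tau$ is nonnegative. Then, for each $\e$ as in $(\mathcal A)$, including $\e\equiv0$, and each positive $\omega(t)\to0$, there is a convex $f:\R^2\to\R$ with Lipschitz gradient and a minimizer such that the trajectory starting at rest from the origin satisfies
\[
\limsup_{t\to+\infty}\frac{t\,\|\nabla f(x(t))\|}{\omega(t)}=+\infty .
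\]
Thus no such system guarantees more than $o(1/t)$, which is already the gradient rate of the plain steepest descent. The condition on $\ddot\tau$ cannot be dropped (Remark \ref{rem:tau}), and $\R^2$ cannot be replaced by $\R$ (Remark \ref{rem:dim}).

\subsubsection{Case of the model parameters}

Under $(\mathcal M)$ we obtain more precise results.

\smallskip
\noindent$\bullet$ Every trajectory satisfies $\|\nabla f(x(t))\|=o(t^{-r})$ and $\int^\infty t^{2r-1}\|\nabla f(x(t))\|^2dt<+\infty$ (Theorem \ref{thm:upper}). In particular, \eqref{main} attains the optimal rate $o(1/t)$.

\smallskip
\noindent$\bullet$ If $\omega$ is positive and nonincreasing and $\int^\infty\omega(t)^2dt/t<+\infty$, then one convex function on $\R^2$ with Lipschitz gradient gives $\|\nabla f(x(t))\|\ge\omega(t)/t^r$ for all parameters $(\mathcal M)$, all initial data and all large $t$. The integral condition is necessary (Theorem \ref{thm:exact}).

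\smallskip
\noindent$\bullet$ For each $m\ge3$, a convex polynomial of degree $2m$ on $\R^2$ gives $\|\nabla f(x(t))\|\sim Ct^{-r-3r/(2m-1)}$, with $C>0$, along every trajectory (Theorem \ref{thm:poly}).

\subsubsection{Comments}

The damping in \eqref{main} is called implicit Hessian damping because of the expansion $\nabla f(x+\beta\dot x)\approx\nabla f(x)+\beta\nabla^2f(x)\dot x$. This suggests that the implicit and explicit systems have similar asymptotics; see \cite[Section 2.2]{ABN}. For the gradient at $x(t)$ this is false. On our polynomials the explicit version of \eqref{main} has the rate $\cO(1/t^2)$ (Proposition \ref{prop:explicit}), whereas the exponent of \eqref{main} is as close to $1$ as we wish.

All our examples are valleys with a curved floor. The curve $v$ is drawn towards the floor, and its average $x$ cuts the bends. Convexity allows a bend of height $h$ as soon as the function bends by about $h^2$ along the valley. This is the origin of the square root.

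\subsection{Historical perspective}

The viscous coefficient $\alpha/t$ comes from the model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}. Implicit Hessian damping was added to this model in \cite{ALP}; see \cite{Laszlo} for a regularized variant. For the quadratic time scale and $\e\equiv0$, the gradient rate $o(1/t^2)$ is proved in \cite{ABN} at the extrapolated point $v(t)$, and also along a system with explicit Hessian damping. Bo\c t and Nguyen \cite{BN} obtained residual rates for \eqref{flow} as fast as $\cO(1/s)$. Our upper bound starts from their inequality (2.11). We know of no earlier lower bound for the gradient at the averaged point in \eqref{TSA}.

The closest lower bounds concern discrete methods. Tsai, Fatkhullin, Zhang and He \cite{TFZH} treat gradient descent, and Vernimmen and Glineur \cite{VG} treat all nonadaptive linear span methods that do not know the horizon $N$. They show that the worst case of $\|\nabla f(x_N)\|^2/(f(x_0)-\min f)$ is not $o(1/N)$. Their functions are one-dimensional and depend on $N$: the method either moves slowly on a region of constant slope, or overshoots. We also use the first half of this alternative. The second half is unavailable, since \eqref{flow} does not overshoot, and in dimension one \eqref{main} does beat $1/t$. Luner and Grimmer \cite{LG} show that averaging does not improve the worst case of gradient descent for several stepsize rules. Here averaging can halve the exponent. Siegel and Wojtowytsch \cite{SW} describe the possible decay of the values along convex gradient flows by integrability conditions, and Theorem \ref{thm:exact} is in this spirit. Planar convex counterexamples to other conjectures appear in \cite{BP}.

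\section{Upper bounds}

\subsection{Classical results}

Set $\Lambda(t)=\int_{t_0}^t d\theta/\dot\tau(\theta)$. Then \eqref{vx} reads $dx/d\Lambda=v-x$. Hence, for $t\ge t'\ge t_0$,
\begin{equation}\label{av}
x(t)=e^{\Lambda(t')-\Lambda(t)}x(t')+\int_{t'}^te^{\Lambda(\theta)-\Lambda(t)}v(\theta)\,d\Lambda(\theta),
\end{equation}
and the weights have total mass one. Under $(\mathcal M)$ we write $p=\alpha-1>2r$ and $\e_t=\e(\tau(t))=\delta(2p)^rt^{-2r}$. Formula \eqref{av} becomes
\begin{equation}\label{avp}
x(t)=(t'/t)^p\,x(t')+\int_{t'/t}^1p\sigma^{p-1}v(\sigma t)\,d\sigma .
\end{equation}
We use the following result \cite[Theorem 2]{CPS}: under $(\mathcal A)$, if $\int^\infty\e=+\infty$, every solution of \eqref{flow} converges strongly to $x^*$. So under $(\mathcal M)$ both $v(t)$ and $x(t)$ tend to $x^*$.

Finally, let $L>0$ be a Lipschitz constant of $\nabla f$ on the ball of center $x^*$ and radius $2R$. The descent lemma between $\xi$ and $\xi-\nabla f(\xi)/L$ gives
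\begin{equation}\label{sqrt}
\|\nabla f(\xi)\|^2\le2L\,(f(\xi)-\min f)\qquad\text{for }\|\xi-x^*\|\le R .
\end{equation}

\subsection{Case $\e(s)=\delta/s^r$}

\begin{theorem}\label{thm:upper}
Assume $(\mathcal A)$ and $(\mathcal M)$. Every solution of \eqref{TSA} satisfies, as $t\to+\infty$:
\begin{itemize}
\item[(i)] $\nabla f(v(t))/\e_t\to-x^*$;
\item[(ii)] $f(x(t))-\min f=o(t^{-2r})$ and $\int_{t_0}^{\infty}t^{2r-1}(f(x(t))-\min f)\,dt<+\infty$;
\item[(iii)] $\|\nabla f(x(t))\|=o(t^{-r})$ and $\int_{t_0}^{\infty}t^{2r-1}\|\nabla f(x(t))\|^2dt<+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $n=\|z\|^2$ converges, and $z'$ is locally Lipschitz. Differentiating \eqref{flow} and using the monotonicity of $\nabla f$, we get $(\|z'\|^2)'\le-2\e\|z'\|^2-\e'n'$ almost everywhere. So $W=\|z'\|^2/|\e'|$ satisfies
\[
(W-n)'\le-\Big(2\e-\frac{r+1}{s}\Big)W\le-c\,\e W
\]
for some $c>0$ and almost all large $s$. Therefore $W$ converges and $\int^\infty\e W<+\infty$, which forces $W\to0$. Since $|\e'|=\cO(\e^2)$, we obtain
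\[
\|z'\|=o(\e),\qquad\int^\infty\|z'\|^2/\e<+\infty .
\]
The first relation and \eqref{flow} give (i).

(ii) Let $\Phi=f-\min f$. By convexity, $\Phi(z)\le\|\nabla f(z)\|\,\|z-x^*\|=o(\e)$. Moreover
\[
\Big(\frac{\Phi(z)}{\e}+\frac n2\Big)'=\Big(\frac1\e\Big)'\Phi(z)-\frac{\|z'\|^2}{\e},
\]
so $\int^\infty s^{r-1}\Phi(z(s))\,ds<+\infty$. Thus $k(t)=t^{2r}\Phi(v(t))$ tends to $0$ and is integrable for $dt/t$. By convexity again,
\[
\frac{d}{dt}\Phi(x)=\frac pt\langle\nabla f(x),v-x\rangle\le\frac pt\big(\Phi(v)-\Phi(x)\big).
\]
Hence $H(t)=t^{2r}\Phi(x(t))$ satisfies $t\dot H+(p-2r)H\le pk$. As $p>2r$, the function $H$ also tends to $0$ and is integrable for $dt/t$.

(iii) Combine (ii) with \eqref{sqrt}.
\end{proof}

\begin{remark}\label{rem:dim}
Take $\cH=\R$ and $r=1$. After time $t'$, the curve $v$ stays in the set $\{|f'|\le C(t')^{-2}\}$, which is an interval. By \eqref{avp}, $x(t)$ is within $C(t'/t)^p$ of this interval. The choice $t'=t^{p/(p+2)}$ gives $|f'(x(t))|=\cO(t^{-2(\alpha-1)/(\alpha+1)})$. This exponent exceeds $1$, so the lower bounds below require dimension two.
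\end{remark}

\section{Lower bounds for the model parameters}

The coordinates of $\R^2$ are denoted by $(u,y)$, and we write $x=(x_1,x_2)$, $v=(v_1,v_2)$, $z=(z_1,z_2)$. Fix $\chi\in\mathcal C_c^\infty(\R)$ with
\[
\chi(w)=w\ \text{ for }|w|\le1,\qquad|\chi'|\le1 .
\]
We will glue functions along vertical lines. If a $\mathcal C^1$ function is convex with $L$-Lipschitz gradient on each of finitely many closed vertical strips or half-planes covering $\R^2$, then it has these properties on $\R^2$. This is seen by restriction to segments.

\subsection{The exact condition on the rate}

\begin{theorem}\label{thm:exact}
Let $\omega:[1,+\infty[\,\to\,]0,+\infty[$ be nonincreasing. The following are equivalent.
\begin{itemize}
\item[(a)] $\int_1^\infty\omega(t)^2\,dt/t<+\infty$.
\item[(b)] There is a convex $f:\R^2\to\R$ with Lipschitz gradient and a unique minimizer such that, for all parameters $(\mathcal M)$, every solution of \eqref{TSA} satisfies
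\[
\lim_{t\to+\infty}\frac{t^r\|\nabla f(x(t))\|}{\omega(t)}=+\infty,\qquad
\lim_{t\to+\infty}\frac{t^{2r}(f(x(t))-\min f)}{\omega(t)^2}=+\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, (b) implies (a). Assume (a). In view of \eqref{sqrt}, it suffices to obtain the first limit.

\emph{Step 1: a regular majorant.} The function $\rho_0(\lambda)=\omega(e^{\lambda/2})^2$ is nonincreasing and integrable on $[0,+\infty[$, so $\sum_{j\ge1}2^j\rho_0(2^{j-1})<+\infty$. Choose $c_j>0$ with $c_0=1$, $\sum2^jc_j<+\infty$ and $c_j/\rho_0(2^{j-1})\to+\infty$. Set
\[
\rho(\lambda)=\sum_{j\ge0}c_je^{-\lambda/2^j},\qquad\lambda\in\R .
\]
This function is smooth and integrable at $+\infty$, and
\begin{equation}\label{rho}
\rho(\lambda)\ge e^{-\lambda},\qquad0\le-\rho'\le\rho,\qquad0\le\rho''\le\rho .
\end{equation}
As $\lambda\to+\infty$, each term of the series is negligible compared with the next one, so $\rho'/\rho\to0$. Also $\rho\ge c_j/e$ on $[2^{j-1},2^j]$, so $\rho/\rho_0\to+\infty$.

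\emph{Step 2: the function.} For $u<1$, define $\lambda=\lambda(u)\in\R$ by $1-u=\int_\lambda^\infty\rho$, and put
\[
F(u)=\int_u^1e^{-\lambda(\xi)}d\xi,\qquad M(u)=\big(e^{-\lambda}\rho(\lambda)\big)^{1/2},\qquad P(u,y)=M(u)^2\chi(w),\quad w=\frac{y}{M(u)} .
\]
Let $\ell=\frac12(\rho'/\rho-1)$, a function of $\lambda$. By \eqref{rho}, $|\ell|\le1$ and $|\ell'|\le\frac12$. Since $d\lambda/du=1/\rho$,
\[
F''=\frac{e^{-\lambda}}{\rho}=\frac{M^2}{\rho^2}\le1,\qquad M'=\frac{M\ell}{\rho},\qquad M''=\frac{M}{\rho^2}\Big(\ell^2+\ell'-\ell\frac{\rho'}{\rho}\Big).
\]
Thus $(M')^2\le F''$ and $|MM''|\le3F''$. The derivatives of $P$ are
\begin{gather*}
P_u=\ell e^{-\lambda}(2\chi-w\chi'),\qquad P_y=M\chi',\qquad P_{yy}=\chi'',\qquad P_{uy}=M'(\chi'-w\chi''),\\
P_{uu}=\big((M')^2+MM''\big)(2\chi-w\chi')-(M')^2w(\chi'-w\chi'').
\end{gather*}
Since $\chi$ has compact support, we can fix $\kappa\in\,]0,\frac12[$ such that $\kappa|2\chi-w\chi'|\le\frac12$ and
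\[
-\tfrac12\operatorname{diag}(F'',1)\preceq\kappa\nabla^2P\preceq\tfrac12\operatorname{diag}(F'',1).
\]
Define
\[
f(u,y)=\begin{cases}F(u)+\frac12y^2-\kappa P(u,y),&u<1,\\ \frac12(u-1)^2+\frac12y^2,&u\ge1 .\end{cases}
\]
As $u\uparrow1$, the quantities $F,F',P,\nabla P$ tend to $0$ uniformly in $y$. So $f$ is $\mathcal C^1$ and convex, and $\nabla f$ is $\frac32$-Lipschitz. For $u<1$,
\begin{equation}\label{grad}
\partial_uf=-e^{-\lambda}\big[1+\kappa\ell(2\chi-w\chi')\big],\qquad\partial_yf=M\,\big(w-\kappa\chi'(w)\big),
\end{equation}
and the square bracket lies in $[\frac12,\frac32]$. Hence $x^*=(1,0)$ is the only minimizer.

\emph{Step 3: position of $v$.} By Theorem \ref{thm:upper}(i), $\partial_uf(v)\sim-\e_t$ and $\partial_yf(v)=o(\e_t)$. So $v_1(t)<1$ for large $t$. Let $\lambda_t,M_t,w_t$ be the values of $\lambda,M,w$ at $v(t)$. By \eqref{grad} and \eqref{rho},
\begin{equation}\label{size}
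\rho(\lambda_t)\ge M_t\ge e^{-\lambda_t}\asymp t^{-2r}.
\end{equation}
It follows that $w_t-\kappa\chi'(w_t)\to0$. The map $w\mapsto w-\kappa\chi'(w)$ has slope at least $\frac12$ and vanishes at $\kappa$, so $w_t\to\kappa$. The square bracket in \eqref{grad} then tends to $1-\kappa^2/2$. Therefore $\lambda_t-2r\log t$ has a finite limit.

\emph{Step 4: position of $x$.} As $\lambda\to+\infty$, $\rho(\lambda+h)/\rho(\lambda)\to1$ locally uniformly in $h$. Hence, for fixed $\sigma\in\,]0,1]$,
\[
\frac{v_1(\sigma t)-v_1(t)}{\rho(\lambda_t)}=\frac1{\rho(\lambda_t)}\int_{\lambda_t}^{\lambda_{\sigma t}}\rho\ \longrightarrow\ 2r\log\sigma,\qquad\frac{v_2(\sigma t)}{M_t}\longrightarrow\kappa\sigma^{-r}.
\]
Fix $t'$ large. Since $\rho(\lambda+h)\le e^{|h|}\rho(\lambda)$, both quotients are bounded in absolute value by $C\sigma^{-2r}$ for $t'/t\le\sigma\le1$. As $p>2r$, dominated convergence applies in \eqref{avp}, and the term of order $t^{-p}$ is negligible by \eqref{size}. We get
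\[
\frac{x_1(t)-v_1(t)}{\rho(\lambda_t)}\to-\frac{2r}p,\qquad\frac{x_2(t)}{M_t}\to\frac{\kappa}{1-r/p}.
\]
For fixed $h$ we have $\rho(\lambda_t)^{-1}\int_{\lambda_t}^{\lambda_t+h}\rho\to h$. So the first limit gives $\lambda(x_1(t))-\lambda_t\to-2r/p$, and then $M(x_1(t))/M_t\to e^{r/p}$. In particular $0<x_2/M(x_1)<2\kappa<1$ for large $t$, and \eqref{grad} yields
\[
\partial_yf(x(t))=x_2(t)-\kappa M(x_1(t))\sim\kappa\Big(\frac1{1-r/p}-e^{r/p}\Big)M_t .
\]
The constant is positive. Finally $t^{2r}M_t^2\asymp\rho(2r\log t)\ge\rho(2\log t)$, and $\rho(2\log t)/\omega(t)^2\to+\infty$ by Step 1.
\end{proof}

\begin{remark}
Take $\omega(t)=1/(1+\log t)$. Then every trajectory of \eqref{main} satisfies $\int^\infty\|\nabla f(x(t))\|\,dt=+\infty$. For the plain steepest descent on the same function this integral is finite, because bounded gradient orbits of convex functions in the plane have finite length \cite{DLS}.
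\end{remark}

\subsection{Convex polynomials}

The exponent $r$ cannot be improved by assuming that $f$ is analytic or semialgebraic.

\begin{theorem}\label{thm:poly}
Let $m\ge3$ be an integer, $\gamma=\frac1{32}$ and $\gamma_m=\frac{\gamma}{m(m+1)}$. The polynomial
\[
f(u,y)=\xi^{2m}+\tfrac12y^2+y^4+\gamma\,\xi^2y^2-\gamma_m\,\xi^{m+1}y,\qquad\xi=1-u,
\]
is convex and coercive on $\R^2$. For all parameters $(\mathcal M)$ there is $C>0$ such that every solution of \eqref{TSA} satisfies
\[
\|\nabla f(x(t))\|\sim C\,t^{-r-\frac{3r}{2m-1}}\qquad\text{as }t\to+\infty .
\]
\end{theorem}

\begin{proof}
We have $f_{yy}=1+12y^2+2\gamma\xi^2$ and
\[
f_{\xi\xi}=2m(2m-1)\xi^{2m-2}+2\gamma y^2-\gamma\xi^{m-1}y\ge\xi^{2m-2}+\gamma y^2 .
\]
Using $32\gamma=1$ and $\xi^2\le1+\xi^{2m-2}$, we get
\[
f_{\xi y}^2=\Big(4\gamma\xi y-\frac\gamma m\xi^m\Big)^2\le\gamma\xi^2y^2+2\gamma\xi^{2m}\le\gamma y^2+12\xi^{2m-2}y^2+2\gamma\xi^{2m}\le f_{\xi\xi}f_{yy}.
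\]
So $f$ is convex. From $2|\xi^{m+1}y|\le\xi^{2m}+\xi^2y^2$ we obtain $f\ge\frac12(\xi^{2m}+y^2)$. Hence $f$ is coercive and $x^*=(1,0)$.

Along $v(t)$ we have $(\xi,y)\to0$, and Theorem \ref{thm:upper}(i) reads
\[
2m\xi^{2m-1}+2\gamma\xi y^2-\frac\gamma m\xi^my\sim\e_t,\qquad y(1+4y^2+2\gamma\xi^2)-\gamma_m\xi^{m+1}=o(\e_t).
\]
The second relation gives $y=(1+o(1))\gamma_m\xi^{m+1}+o(\e_t)$. Inserting this in the first gives $2m\xi^{2m-1}\sim\e_t$. With $\beta=2r/(2m-1)$ and a constant $A>0$ independent of the trajectory, we therefore have
\[
1-v_1(t)\sim At^{-\beta},\qquad v_2(t)\sim\gamma_mA^{m+1}t^{-(m+1)\beta}.
\]
Since $(m+1)\beta<2r<p$, formula \eqref{avp} gives
\[
1-x_1(t)\sim\frac{At^{-\beta}}{1-\beta/p},\qquad x_2(t)\sim\frac{\gamma_mA^{m+1}t^{-(m+1)\beta}}{1-(m+1)\beta/p}.
\]
Consequently $\partial_uf(x(t))=\cO(t^{-2r})$, while
\[
\partial_yf(x(t))\sim\gamma_mA^{m+1}\left[\frac1{1-(m+1)\beta/p}-\frac1{(1-\beta/p)^{m+1}}\right]t^{-(m+1)\beta}.
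\]
The bracket is positive by Bernoulli's inequality, and $(m+1)\beta=r+3r/(2m-1)$.
\end{proof}

\section{Passing to a general time scale}

In this section $\tau$ and $\e$ satisfy $(\mathcal A)$, and $\ddot\tau\ge-\nu$ for some $\nu\ge0$. The \emph{trajectory of $f$} means the solution of \eqref{TSA} with $x(t_0)=\dot x(t_0)=0$, so that $z(s_0)=0$. The coefficients need not have any regular asymptotic behavior. We therefore build the bends one at a time.

\subsection{Preparatory results}

The first lemma is the only place where the bound on $\ddot\tau$ is used.

\begin{lemma}\label{lem:clock}
Let $t_0\le t'<t''\le t'''$ with $\Lambda(t'')-\Lambda(t')\le1$. Then
\[
t'''-t''\ge e^{-2\nu}\min\{1,\Lambda(t''')-\Lambda(t'')\}\,\sqrt{\tau(t'')-\tau(t')} .
\]
\end{lemma}

\begin{proof}
Since $d\tau=\dot\tau^2d\Lambda$, the maximum $B$ of $\dot\tau$ on $[t',t'']$ satisfies $B^2\ge\tau(t'')-\tau(t')$. The function $\dot\tau e^{\nu\Lambda}$ has derivative $(\ddot\tau+\nu)e^{\nu\Lambda}\ge0$. So $\dot\tau\ge e^{-2\nu}B$ while $\Lambda(t'')\le\Lambda\le\Lambda(t'')+1$. Now integrate $dt=\dot\tau\,d\Lambda$.
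\end{proof}

\begin{lemma}\label{lem:barrier}
Let $f:\R^2\to\R$ be convex with Lipschitz gradient, and let $l>0$ be such that $\partial_uf(l,y)$ does not depend on $y$. Along the trajectory of $f$, once $z_1$ has reached $l$, it remains at least $l$.
\end{lemma}

\begin{proof}
At the first time $\bar s$ with $z_1(\bar s)=l$ we have $z_1'(\bar s)\ge0$. If $s\ge\bar s$ and $z_1(s)\le l$, then convexity in $u$ and the monotonicity of $\e$ give
\[
z_1'(s)\ge-\partial_uf(l,z_2(s))-\e(\bar s)\,l=z_1'(\bar s)\ge0 .
\]
So $z_1$ cannot go below $l$.
\end{proof}

Call a pair $(f,b)$ \emph{admissible} if $1\le b<2$, the function $f:\R^2\to\R$ is convex with $2$-Lipschitz gradient, and there is $a\in\,]0,b[$ such that
\[
\nabla f(u,y)=\big(-(b-u)_+,\,y\big)\qquad\text{for }u\ge a .
\]

\subsection{Adding one bend}

\begin{lemma}\label{lem:bend}
Suppose that $\Lambda(t)\to+\infty$. Let $(f,b)$ be admissible and $0<R<2-b$. There is $c>0$, depending only on $R$ and $\nu$, with the following property. For every $T_0$ there are an admissible pair $(\tilde f,b+R)$ and a time $t^*\ge T_0$ such that
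\[
\sup_{\R^2}\|\nabla\tilde f-\nabla f\|\le R,\qquad t^*\,\|\nabla\tilde f(\tilde x(t^*))\|\ge c,
\]
where $\tilde x$ is the trajectory of $\tilde f$.
\end{lemma}

\begin{proof}
\emph{Step 1: a straight extension of the valley.} For $0<\eta\le\min\{b-a,R/4\}$ set
\[
g(u)=\max\big\{(b-u)_+,\ \min\{\eta,(b+R-u)_+\}\big\}.
\]
This function is nonincreasing and $1$-Lipschitz, and equals $\eta$ on $[b,b+3R/4]$. Let $f_\eta$ coincide with $f$ for $u\le a$ and have gradient $(-g(u),y)$ for $u\ge a$. Then $(f_\eta,b+R)$ is admissible and $\|\nabla f_\eta-\nabla f\|\le\eta$. From now on $z,v,x$ refer to the trajectory of $f_\eta$.

For $u\le a$, convexity gives $-\partial_uf_\eta\ge b-a$. So $z_1\ge0$ and, since $\e\to0$, $z_1$ reaches $a$ at a first time $s_1$, which does not depend on $\eta$. By Lemma \ref{lem:barrier}, $z_1$ is nondecreasing after $s_1$. It never exceeds $b+R$. Hence, by \eqref{av},
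\begin{equation}\label{order}
0\le x_1(t)\le v_1(t)<2\qquad\text{when }\tau(t)\ge s_1 .
\end{equation}
After $s_1$ we have $z_2'=-(1+\e)z_2$. So $z_2$ and $x_2$ do not depend on $\eta$, and $e^{\Lambda}x_2$ is eventually monotone. Replacing $f(u,y)$ by $f(u,-y)$ if necessary, we may assume that $x_2(t)\ge0$ for all large $t$.

Let $q$ solve $q'=1-\e q$ with $q(s_0)=0$, and put $Q=q\circ\tau$. Since $\e\to0$, we have $Q(t)\to+\infty$. Until $z_1$ reaches $b+3R/4$ we have $z_1'\ge\eta-\e z_1$. Whenever $z_1\ge b$ we have $z_1'\le\eta-\e z_1$. By comparison,
\begin{equation}\label{compare}
\min\{\eta Q,\ b+3R/4\}\le v_1\le b+\eta Q .
\end{equation}

\emph{Step 2: either the slope is large or the crossing is fast.} Set
\[
K=8/R,\qquad c_1=R/(16+4Ke^{2\nu}).
\]
There are arbitrarily large $T$ such that
\begin{equation}\label{alt}
Q(T)\le T\qquad\text{or}\qquad Q(2KT)\ge KQ(T).
\end{equation}
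Otherwise $Q(T)/T$ would stay above $1$ for large $T$, and yet be at least halved each time $T$ is multiplied by $2K$. Take such a $T\ge\max\{1,T_0\}$ and put $\eta=R/(4Q(T))$. We choose $T$ so large that $\tau(T)\ge s_1$, that $x_2\ge0$ on $[T,+\infty[$, and that $\eta\le\min\{b-a,R/4\}$.

By \eqref{order} and \eqref{compare}, $x_1(T)\le v_1(T)\le b+R/4$, so $\|\nabla f_\eta(x(T))\|\ge\eta$. If $\eta T\ge c_1$, we conclude with $\tilde f=f_\eta$ and $t^*=T$. So assume
\begin{equation}\label{small}
\eta T<c_1 .
\end{equation}
Then $Q(T)>T$, and \eqref{alt} gives $\eta Q(2KT)\ge2$. By \eqref{compare} there are times $T\le t'<t''\le2KT$ with $v_1(t')=b+R/4$ and $v_1(t'')=b+3R/4$.

\emph{Step 3: choice of a time window.} Take $t'=\theta_0<\dots<\theta_N=t''$ such that $\Lambda$ increases by $1$ on each interval except the last, on which it increases by at most $1$. For $0\le j<N$ put
\[
\Delta_j=v_1(\theta_{j+1})-v_1(\theta_j),\qquad D_j=v_1(\theta_j)-x_1(\theta_j)\ge0,\qquad\sigma_j=\tau(\theta_{j+1})-\tau(\theta_j).
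\]
For $j\le N-2$, \eqref{av} gives $x_1(\theta_{j+1})-x_1(\theta_j)\ge(1-e^{-1})D_j\ge D_j/2$. With \eqref{order}, this yields $\sum_jD_j\le6$. For $j\le N-3$, Lemma \ref{lem:clock} gives $\sqrt{\sigma_j}\le e^{2\nu}(\theta_{j+2}-\theta_{j+1})$. Hence
\[
\sum_j\Big(D_j+\min\{1,\sqrt{\sigma_j}/T\}\Big)\le8+2Ke^{2\nu}=\frac{R}{2c_1}=\frac1{c_1}\sum_j\Delta_j .
\]
We can therefore fix an index $j$ for which, dropping the subscript,
\begin{equation}\label{window}
\Delta\ge c_1\big(D+\min\{1,\sqrt\sigma/T\}\big).
\end{equation}
On this window $z_1'\le\eta$, so $\Delta\le\eta\sigma$. If $\sigma\le1$, then \eqref{window} gives $\eta\ge c_1/T$, contrary to \eqref{small}. Thus $\sigma>1$.

\emph{Step 4: the bend.} Put
\[
d=\Delta/9,\qquad\bar u=v_1(\theta_{j+1})-2d=v_1(\theta_j)+7d,\qquad J=[\bar u-d,\bar u+d],\qquad h=d/\sqrt{2\sigma}.
\]
Note that $g=\eta$ on $J$ and $d/\sigma\le\eta/9$. Let $\tilde g$ be the continuous function that equals $g$ to the left of $J$, is affine with slope $-h^2/d^2=-1/(2\sigma)$ on $J$, and equals $\min\{\eta-d/\sigma,(b+R-u)_+\}$ to the right of $J$.

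Fix $\phi\in\mathcal C_c^\infty(]-1,1[)$ with $0\le\phi\le1=\phi(0)$. Fix $\kappa\in\,]0,1]$ such that the Hessian of $(\xi,w)\mapsto\kappa\phi(\xi)\chi(w)$ has norm at most $\frac12$. Let $\tilde f=f$ for $u\le a$, and
\[
\tilde f(u,y)=f(a,0)-\int_a^u\tilde g+\frac{y^2}2+\kappa h^2\,\phi\Big(\frac{u-\bar u}{d}\Big)\chi\Big(\frac yh\Big)\qquad\text{for }u\ge a .
\]
Inside $J\times\R$, the Hessian of $\tilde f$ lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(h^2/d^2,1)$. By gluing, $(\tilde f,b+R)$ is admissible. Convexity in $u$ shows that $-\partial_u\tilde f\in[\eta-d/\sigma,\eta]$ on $J\times\R$. Therefore
\begin{equation}\label{force}
g(u)-d/\sigma\le-\partial_u\tilde f(u,y)\le g(u)\qquad\text{for }u\ge a,
\end{equation}
and $\|\nabla\tilde f-\nabla f\|\le\eta+\kappa h\le R$ everywhere.

\emph{Step 5: the average reaches the middle of the bend.} Tildes refer to the trajectory of $\tilde f$. It coincides with that of $f_\eta$ up to time $\theta_j$. By Lemma \ref{lem:barrier}, $\tilde v_1\ge v_1(\theta_j)$ afterwards. Let $\zeta=z_1-\tilde z_1$. By \eqref{force} and the monotonicity of $g$, we have $\zeta'\ge0$ where $\zeta\le0$, and $\zeta'\le d/\sigma$ where $\zeta\ge0$. So $0\le v_1-\tilde v_1\le d$ on $[\theta_j,\theta_{j+1}]$. In particular $\tilde v_1(\theta_{j+1})\ge\bar u+d$, and Lemma \ref{lem:barrier} gives
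\begin{equation}\label{beyond}
\tilde v_1(t)\ge\bar u+d\qquad\text{for }t\ge\theta_{j+1}.
\end{equation}
Apply \eqref{av} on $[\theta_j,\theta_{j+1}]$. The point $x_1(\theta_j)\le v_1(\theta_j)$ has weight at least $1/3$, so
\[
\bar u-7d-D=x_1(\theta_j)\le\tilde x_1(\theta_{j+1})\le v_1(\theta_{j+1})-\Delta/3=\bar u-d .
\]
By \eqref{window}, $D\le9d/c_1$. With $C_1=8+9/c_1$, relations \eqref{av} and \eqref{beyond} now give
\[
\bar u+d-\tilde x_1(t)\le C_1d\,e^{\Lambda(\theta_{j+1})-\Lambda(t)}\qquad\text{for }t\ge\theta_{j+1}.
\]
Since $\Lambda\to+\infty$, there is $t^*>\theta_{j+1}$ with $\tilde x_1(t^*)=\bar u$. At this time the last inequality yields
\begin{equation}\label{mu}
\mu:=e^{\Lambda(\theta_j)-\Lambda(t^*)}\ge1/(3C_1).
\end{equation}
On the other hand $d\tilde x_1/d\Lambda=\tilde v_1-\tilde x_1\le2$, so $\Lambda(t^*)-\Lambda(\theta_{j+1})\ge d/2$. Lemma \ref{lem:clock} gives $t^*\ge T+\frac12e^{-2\nu}d\sqrt\sigma$. Hence
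\begin{equation}\label{th}
t^*h\ge\frac{dT}{\sqrt{2\sigma}}+\frac{e^{-2\nu}d^2}{2\sqrt2}\ge c_2:=\frac{e^{-2\nu}}3\Big(\frac{c_1}9\Big)^2 .
\end{equation}
The second inequality follows from \eqref{window}, using the first term if $\sqrt\sigma\le T$ and the second term otherwise.

\emph{Step 6: the transverse gradient.} After time $\tau(\theta_j)$, the difference $\tilde z_2-z_2$ starts from $0$ and satisfies
\[
\big|(\tilde z_2-z_2)'+(1+\e)(\tilde z_2-z_2)\big|\le\kappa h .
\]
So $|\tilde z_2-z_2|\le\kappa h$. By \eqref{av} on $[\theta_j,t^*]$ and $x_2(t^*)\ge0$, we get $\tilde x_2(t^*)\ge-(1-\mu)\kappa h$. The function $y\mapsto\partial_y\tilde f(\bar u,y)$ is nondecreasing and equals $y+\kappa h$ for $|y|\le h$. Therefore
\[
\partial_y\tilde f(\tilde x(t^*))\ge\mu\kappa h .
\]
By \eqref{mu} and \eqref{th}, the lemma holds with $c=\min\{c_1,\kappa c_2/(3C_1)\}$.
\end{proof}

\subsection{The main theorem}

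\begin{theorem}\label{thm:general}
Let $\tau$ and $\e$ satisfy $(\mathcal A)$, with $\inf\ddot\tau>-\infty$. Let $\omega$ be a positive function with $\omega(t)\to0$ as $t\to+\infty$. There is a convex $f:\R^2\to\R$ with $2$-Lipschitz gradient and $\argmin f\neq\emptyset$ such that the solution of \eqref{TSA} with $x(t_0)=\dot x(t_0)=0$ satisfies
\[
\limsup_{t\to+\infty}\frac{t\,\|\nabla f(x(t))\|}{\omega(t)}=+\infty .
\]
\end{theorem}

\begin{proof}
Let $f_0(u,y)=\frac12(1-u)_+^2+\frac12y^2$ and $b_0=1$. This pair is admissible. Along the trajectory of $f_0$ we have $v_1\le1$, so $x_1\le1-e^{-\Lambda}$ by \eqref{av}. If $\Lambda$ is bounded, the gradient stays away from $0$, and $f=f_0$ is suitable.

Suppose now that $\Lambda\to+\infty$. We construct admissible pairs $(f_k,b_k)$, times $t_k\ge k$ and numbers $\varrho_k>0$ by induction on $k\ge1$. Apply Lemma \ref{lem:bend} to $(f_{k-1},b_{k-1})$ with
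\[
R_k=2^{-k}\min\{\tfrac12,\varrho_1,\dots,\varrho_{k-1}\}.
\]
This is allowed because $b_{k-1}\le3/2$. The constant $c$ does not depend on $T_0$, and $\omega\to0$. So we obtain $(f_k,b_k)$ and $t_k\ge k$ such that the trajectory of $f=f_k$ satisfies
\begin{equation}\label{open}
t_k\|\nabla f(x(t_k))\|>k\,\omega(t_k).
\end{equation}
By Gronwall's lemma on $[t_0,t_k]$, there is $\varrho_k>0$ such that \eqref{open} holds for the trajectory of every $f$ with $2$-Lipschitz gradient and $\sup\|\nabla f-\nabla f_k\|\le\varrho_k$.

The gradients $\nabla f_k$ converge uniformly. Their limit is $2$-Lipschitz and is the gradient of the convex function $f=\lim(f_k-f_k(0))$. It vanishes at $(\lim b_k,0)$, so $f$ has a minimizer. Since $\sum_{i>k}R_i\le\varrho_k$, this function satisfies \eqref{open} for every $k$.
\end{proof}

\begin{remark}\label{rem:tau}
The theorem fails if no condition is placed on $\ddot\tau$. Take $\e\equiv0$, so that $f(z(s))-\min f=\cO(1/s)$, and any sequence $N_k\to+\infty$. Let $\dot\tau$ be very large on one part of each interval $[k,k+1]$ and very small on another part. We can then arrange that $\tau(k)\ge N_k$ and $\Lambda(k+1)-\Lambda(k)\ge N_k$ for large $k$. Jensen's inequality in \eqref{av} with $t'=k$, followed by \eqref{sqrt}, gives $\|\nabla f(x(t))\|^2=\cO(1/N_k)$ for $t\ge k+1$. This rate is arbitrarily fast.
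\end{remark}

\section{Conclusion, perspective}

The gradient estimate of \cite{ACR} for \eqref{main} improves from $\cO(1/t)$ to $o(1/t)$. In dimension at least two, no choice of $\e$ and $\tau$ satisfying $(\mathcal A)$, with $\ddot\tau$ bounded below, guarantees a better rate. When the size of the gradient serves as a stopping test for \eqref{main}, one should therefore use the point $v(t)=x(t)+\dot\tau(t)\dot x(t)$. It also converges to $x^*$, with values $o(1/t^2)$ and gradients $\cO(1/t^2)$. Two questions remain open.

a) The function in Theorem \ref{thm:general} is only known to have a Lipschitz gradient, and Theorem \ref{thm:poly} concerns the quadratic time scale. We do not know which time scale gives the best gradient rate on analytic functions.

b) Our proofs use the factorization \eqref{vx} and coefficients fixed in advance. They do not cover closed-loop time scales, or systems in which the viscous and extrapolation coefficients are chosen independently.

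\section{Appendix}

We prove the estimate for the explicit version of \eqref{main} quoted in the introduction. Rates of this kind are known for related systems \cite{ABN,BN}.

\begin{proposition}\label{prop:explicit}
Let $f:\R^n\to\R$ be convex, coercive and $\mathcal C^2$, and let $\alpha>3$, $\delta>0$. Every solution of
\[
\ddot x+\frac{\alpha+2\delta}{t}\dot x+\frac t{\alpha-1}\nabla^2f(x)\dot x+\nabla f(x)+\frac{2\delta(\alpha-1)}{t^2}x=0
\]
satisfies $\|\nabla f(x(t))\|=\cO(1/t^2)$.
\end{proposition}

\begin{proof}
Let $p=\alpha-1>2$. The energy $\frac12\|\dot x\|^2+f(x)+\delta p\|x\|^2/t^2$ is nonincreasing, so $x$ is bounded. Put $G=t^2\nabla f(x)/p$, and let primes denote derivatives with respect to $\log t$. The equation becomes
\[
x''+(p+2\delta)x'+G'+(p-2)G+2\delta p\,x=0 .
\]
Thus $Y=x'+G+(2\delta+2)x$ solves $Y'+(p-2)Y=(2p-4\delta-4)x$, and $Y$ and $Y'$ are bounded. It follows that
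\[
G'-2G=-x''-2\delta x'+E,\qquad\text{where }E=Y'-2Y+(4\delta+4)x\text{ is bounded}.
\]
By convexity, $\langle G'-2G,x'\rangle=\frac{t^2}{p}\langle\nabla^2f(x)x',x'\rangle\ge0$. Hence $\frac12(\|x'\|^2)'+2\delta\|x'\|^2\le C\|x'\|$. So $x'$ is bounded, and so is $G=Y-x'-(2\delta+2)x$.
\end{proof}

\end{document}
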